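# Flow Formulations with Memory for Minimum-Energy Multicasting: Tight Integrality Gaps under Asymmetric Power Requirements

Claude

*Autonomous unpublished manuscript*

Bauer, Haugland and Yuan proved that their three strongest models for minimum-energy multicasting yield the same linear programming bound. We determine the worst-case quality of this bound and construct stronger models. Let there be $k$ destinations, and let the power requirements of the two directions of a link differ by a factor of at most $\lambda$. For $k$ large in terms of $\lambda$, the three models have integrality gap $\Theta(\lambda\ln k)$. For each $h\ge1$, we give an exact model with $n^{O(h)}$ variables that is at least as strong on every instance. For the same $k$, its gap is $\Theta\big(\lambda\ln k/(h(1+\ln(\lambda/h^2)))\big)$ if $h\le\sqrt\lambda$, and $\Theta(\sqrt\lambda\ln k)$ otherwise. Thus a single compact model gains a factor of order $\ln\lambda$, and longer memory gains a factor of order $\sqrt\lambda$. For fixed $\lambda$, no polynomial-time computable bound improves on the latter by more than an absolute constant factor, unless $\mathcal P=\mathcal{NP}$.

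Keywords: ad hoc networks; multicasting; integer programming; integrality gap; randomized rounding

## 1 INTRODUCTION

In a wireless network, one transmission serves every device within its range. The Minimum-Energy Multicast Problem (MEMP) of Wieselthier et al. [20] asks for powers of least sum that let a source reach $k$ given destinations, possibly through relays. Devices differ in efficiency and sensitivity, so the power $c_{ij}$ that $i$ needs to reach $j$ may differ from $c_{ji}$ [3]. An instance has *asymmetry at most* $\lambda\ge1$ if $c_{ij}\le\lambda c_{ji}$ for all $i,j$.

For symmetric instances, Caragiannis et al. [4] and Liang [17] gave $O(\ln k)$-approximation algorithms. Symmetrizing the costs turns these into $O(\lambda\ln k)$-approximations. We know of no earlier polynomial-time guarantee that is logarithmic in $k$ and sublinear in $\lambda$.

Integer programming models were proposed by Das et al. [5]. Bauer, Haugland and Yuan [1] strengthened them to a flow model **F2**, a Steiner arborescence model **S** and a cut model **C2**, and proved that these three are equally strong. Their common bound is the energy needed with network coding, which Goel and Khanna [11] showed to be within a constant factor of the optimum in a Euclidean setting. Through **S**, stronger relaxations of the directed Steiner problem [9,19,22] also apply to MEMP. At polynomial size, however, their general guarantees are powers of $k$.

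In this paper, we introduce models $\mathbf{F3}(h)$ in which the flow remembers the last $h$ branching transmissions that it has passed. Put

$$
g(h,\lambda)=\begin{cases}\dfrac{\lambda}{h\,(1+\ln(\lambda/h^2))},&1\le h\le\sqrt\lambda,\\[2mm] \sqrt\lambda,&h>\sqrt\lambda.\end{cases}
$$

Table 1 summarizes our results for networks with $n+1$ nodes.

TABLE 1. Worst-case gaps for asymmetry at most $\lambda$. All hidden constants in the gaps are absolute. The upper bounds hold for all $k\ge2$, and the lower bounds for $k\ge k_0(\lambda)$.

| Model | Variables | Integrality gap |
|---|---|---|
| **F2** [1] | $O(kn^2)$ | $\Theta(\lambda\ln k)$ |
| $\mathbf{F3}(1)$ | $O(kn^4)$ | $\Theta(\lambda\ln k/(1+\ln\lambda))$ |
| $\mathbf{F3}(h)$ | $n^{O(h)}$ | $\Theta(g(h,\lambda)\ln k)$ |

The upper bound for $\mathbf{F3}(h)$ comes with a randomized rounding algorithm. We also prove that approximation within $\frac1{12}\sqrt\lambda\ln k$ is $\mathcal{NP}$-hard for every fixed rational $\lambda$. The separation from **F2** is asymptotic in $\lambda$. We claim no smaller worst-case gap for symmetric or Euclidean instances.

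Several of our tools have precedents.

- The greedy framework follows Klein and Ravi [15] and Călinescu et al. [3]. Its comparison with a cut relaxation follows Guha et al. [12].
- Averaging over downward paths in a tree is an idea of Borchers and Du [2].
- Path-indexed variables are rounded in [9,19] by the method of Garg et al. [10]. We iterate that method in a slowly growing branching process, which remains effective beyond the memory of the model.
- The lower bounds adapt the subset construction of Zosin and Khuller [21] and the recursive covering constructions of [13,14,16].

Section 2 fixes notation, and Section 3 presents the models. Upper and lower bounds are proved in Sections 4 and 5, and Section 6 concludes.

## 2 PRELIMINARIES

Let $G=(V_G,A_G)$ be a complete directed graph on $n+1$ nodes, with costs $c\ge0$, source $i_0$ and destination set $D\subseteq V_G\setminus\{i_0\}$. Put $k=|D|$, $D_0=D\cup\{i_0\}$ and $H_k=\sum_{i=1}^k1/i$.

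Every node $i$ orders the other nodes $j$ by non-decreasing $c_{ij}$. We call an arc $e=(i,j)$ a *transmission*. Its sender is $s(e)=i$, its cost is $c(e)=c_{ij}$, and its range $R(e)$ consists of $j$ and the nodes preceding $j$.

A node $u$ *reaches* $v$ by a set $B$ of transmissions if there is a $u$–$v$ path in which every arc leads from the sender of a member of $B$ into its range. MEMP asks for a cheapest $B$ by which $i_0$ reaches all of $D$.

We write $\operatorname{dist}$ for directed shortest-path distance under $c$, minimized over an argument that is a set. Asymmetry at most $\lambda$ implies $\operatorname{dist}(u,v)\le\lambda\operatorname{dist}(v,u)$.

For a given instance, $\zeta^*$ is the optimum and $\zeta(\mathcal M)$ is the value of the continuous relaxation of a model $\mathcal M$. By [1, Corollary 7], $\zeta(\mathbf{F2})=\zeta(\mathbf S)=\zeta(\mathbf{C2})$. This value is the minimum of $\sum_ec(e)y_e$ over $y\in[0,1]^{A_G}$, subject to

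$$
\sum_{e:\ s(e)\in S,\ R(e)\not\subseteq S}y_e\ge1\qquad\text{whenever } i_0\in S\subset V_G,\ D\not\subseteq S. \tag{1}
$$

The *gap* $\Gamma(\mathcal M,\lambda,k)$ is the supremum of $\zeta^*/\zeta(\mathcal M)$ over the instances with $k$ destinations, asymmetry at most $\lambda$ and $\zeta^*>0$.

## 3 FORMULATIONS USING FLOW WITH MEMORY

Let $\mathcal E=A_G\cup\{*\}$, where the dummy transmission $*$ has sender $i_0$, range $\{i_0\}$ and cost zero. Define

$$
w(e',e)=\operatorname{dist}(R(e'),s(e))+c(e),\qquad a(e)=\operatorname{dist}(s(e),D_0).
$$

Thus $w(e',e)$ pays for making $e$ once $e'$ has been made.

The graph $G_h$ has node set $\mathcal E^h$. Each $\omega=(e_0,\dots,e_h)\in\mathcal E^{h+1}$ is an arc from $(e_0,\dots,e_{h-1})$ to $(e_1,\dots,e_h)$, with $w_\omega=w(e_{h-1},e_h)$ and $a_\omega=a(e_h)$. For $d\in D$, let $\mathcal F_h(d)$ be the set of unit flows from $(*,\dots,*)$ to the set of nodes whose last entry has $d$ in its range. The model is

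$$
\begin{aligned}
[\mathbf{F3}(h)]\quad\min\ &\sum_\omega w_\omega z_\omega\\
\text{s.t. }\ &f^d\in\mathcal F_h(d),\quad f^d\le z\qquad\forall d\in D,&&(2)\\
&\sum_\omega a_\omega z_\omega\le2\sum_\omega w_\omega z_\omega,&&(3)\\
&z\in\{0,1\}^{\mathcal E^{h+1}}.
\end{aligned}
$$

It has at most $(k+1)(n+1)^{2h+2}$ variables and does not involve $\lambda$. Inequality (3) limits the ability of a fractional solution to erase its memory by listing many cheap transmissions.

**Proposition 1** *For every instance and every $h\ge1$, the optimal value of $\mathbf{F3}(h)$ is $\zeta^*$, and $\zeta(\mathbf{F3}(h))\ge\zeta(\mathbf{F2})$.*

**Proof.** For $\omega$ ending in $(e',e)$, let $B_\omega$ consist of $e$ (unless $e=*$) and the arcs of a shortest path from $R(e')$ to $s(e)$. Its cost is at most $w_\omega$. The source reaches $d$ by the union of the sets $B_\omega$ along any flow path of commodity $d$. Hence every integer solution has value at least $\zeta^*$.

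For a fractional solution, put $y_e=\min\{1,\sum_{\omega:e\in B_\omega}z_\omega\}$. Take $S$ as in (1) and $d\in D\setminus S$. Every flow path of $d$ has an arc $\omega$ such that $B_\omega$ contains a transmission counted in (1). By (2), these arcs have total capacity at least one. So $y$ satisfies (1), and $\zeta(\mathbf{F3}(h))\ge\zeta(\mathbf{F2})$.

It remains to represent an optimum. Take an optimal multicast arborescence whose leaves are destinations. For an internal node $v$, let $e_v$ be the arc to its last child in the order of $v$. Call $v$ *key* if it has at least two children or a child in $D$.

The *predecessor* of a key node is its nearest key proper ancestor. Let $\ell_v$ be the total power of the nodes strictly between a key node $v$ and its predecessor, or of all proper ancestors if there is no predecessor. Then $\zeta^*=\sum_{v\text{ key}}(c(e_v)+\ell_v)$.

For each key node $v$, list $h$ dummies followed by the transmissions of the key nodes on the path from $i_0$ to $v$. Set $z_\omega=1$ for the sequence $\omega$ of the last $h+1$ entries. Then $w_\omega\le c(e_v)+\ell_v$. Every destination has a key parent, so flows satisfying (2) exist. The objective value is at most $\zeta^*$, and hence equals $\zeta^*$ by the first paragraph.

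If a key node $v$ has a child in $D$, then $a(e_v)\le c(e_v)$. Otherwise $v$ is the predecessor of at least two key nodes $u$, and averaging over them gives

$$
a(e_v)\le c(e_v)+\tfrac12\sum_u\big(\ell_u+a(e_u)\big).
$$

Summation yields $\sum_va(e_v)\le\zeta^*+\frac12\sum_va(e_v)$, which is (3). $\square$

## 4 UPPER BOUNDS ON THE GAPS

### 4.1 A Greedy Framework

We buy transmissions in stages and maintain a set $D'\subseteq D$ of *active* destinations, initially $D$. Each node of $D_0$ has an *owner* in $D'\cup\{i_0\}$ that reaches it by the transmissions bought so far. The members of $D'\cup\{i_0\}$ own themselves.

A *move* buys transmissions after which some $u\in D'\cup\{i_0\}$ reaches a non-empty set $Q\subseteq D'\setminus\{u\}$. The members of $Q$ become inactive, and $u$ takes over the nodes that they owned. The *price* of the move is its cost divided by $|Q|$.

Write $N=|D'|$. If a move of price at most $\alpha/N$ is always available, we end with a feasible solution of cost at most $\alpha H_k$.

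**Proposition 2** *If the asymmetry is at most $\lambda$, then $\zeta^*\le2(1+\lambda)H_k\,\zeta(\mathbf{F2})$.*

**Proof.** Let $\tau$ be the least price of a move, and put $r=\tau/(1+\lambda)$. For $t\in D'$ and $0\le x<r$, the ball $\{v:\operatorname{dist}(v,t)\le x\}$ excludes $i_0$.

Fix a transmission $e$ and put $d_t=\operatorname{dist}(R(e),t)$. Let $\ell_t(e)$ be the measure of the radii $x<r$ for which the ball of $t$ meets $R(e)$ but excludes $s(e)$. Then $\ell_t(e)\le c(e)$ and $\ell_t(e)\le\max\{0,r-d_t\}$.

Suppose that at least two active destinations have $d_t<r$. Let $u$ be one with least $d_u$, and let $Q$ consist of the others. The node $u$ can reach $s(e)$ at cost at most $\lambda(c(e)+d_u)$. Therefore

$$
\tau|Q|\le(1+\lambda)c(e)+\lambda d_u+\sum_{t\in Q}d_t\le(1+\lambda)\Big(c(e)+\sum_{t\in Q}d_t\Big),
$$

and so $\sum_{t\in Q}\ell_t(e)\le c(e)$.

In all cases, then, $\sum_{t\in D'}\ell_t(e)\le2c(e)$. Integrating (1) over the complements of the balls gives $Nr\le2\zeta(\mathbf{F2})$. $\square$

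### 4.2 A Branching Process

Fix a feasible solution of the relaxation of $\mathbf{F3}(h)$, with value $Z$. Put

$$
b=\min\{h,\lfloor\sqrt\lambda\rfloor\},\qquad J=\big\lceil b\,(1+\ln(\lambda/b^2))\big\rceil .
$$

From $\ln x\le x-1$ and $\lfloor\sqrt\lambda\rfloor\ge\sqrt\lambda/2$ we obtain

$$
b\le J\le2\sqrt\lambda,\qquad \lambda/J\le2g(h,\lambda),\qquad g(h,\lambda)\ge\sqrt\lambda/2. \tag{4}
$$

For the rounding only, increase $z$ on the loop $(*,\dots,*)$ by $J$. This affects neither $Z$ nor (3). For a non-empty sequence $\sigma$ of at most $h+1$ transmissions, let $z_\sigma$ be the sum of $z_\omega$ over all $\omega$ ending in $\sigma$. In particular, $Z=\sum_{e',e}w(e',e)z_{e'e}$.

A path decomposition of $f^d$ defines a random *route* $e_1,\dots,e_m$ with $d\in R(e_m)$. Put $e_i=*$ for $i\le0$. By (2) and the increase on the loop,

$$
\mathbb E\,\big|\{i:\ 1-J\le i\le m,\ \text{an occurrence of }\sigma\text{ ends at }i\}\big|\le z_\sigma. \tag{5}
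$$

We now define random trees labelled by transmissions. Only sequences with $z_\sigma>0$ are considered. The *depth* of a sequence is its length minus one.

A *branch from* $\sigma$ has a root labelled by the last entry of $\sigma$. If $\sigma$ has depth $b$, there are no other vertices. If the depth is smaller, then for each $e$ we make $M=\lceil z_{\sigma e}/z_\sigma\rceil$ independent trials with success probability $z_{\sigma e}/(Mz_\sigma)$. Each success attaches an independent branch from $\sigma e$ below the root.

Let $T_0(e)$ be a single vertex labelled $e$. To form $T_{j+1}(e)$:

1. Identify the roots of a copy of $T_j(e)$ and an independent branch from $(e)$.
2. Select each vertex at depth $b$ of this branch independently with probability $1/b$.
3. Make each selected vertex, with label $e'$, the root of an independent copy of $T_j(e')$.

The next two lemmas bound the cost and the reach of these trees.

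**Lemma 3** *For every pair $(e',e'')$,*
$$
\sum_ez_e\,\mathbb E\big[\text{number of arcs of }T_J(e)\text{ labelled }(e',e'')\big]\le8\lambda z_{e'e''}.
$$

**Proof.** Weight the branch from $(e)$ by $z_e$. The weighted expected number of vertices with label sequence $\sigma$ is at most $z_\sigma$. Each of the $b$ layers of arcs therefore contributes at most $z_{e'e''}$. The selected vertices with any label $\tilde e$ have weighted expected number at most $z_{\tilde e}/b$.

Consequently the sum for $T_j$ is at most $X_jz_{e'e''}$, where $X_0=0$ and $X_{j+1}=X_j+b+X_j/b$. Finally,
$$
X_J=b^2\big((1+1/b)^J-1\big)\le b^2\exp(J/b)\le\exp(2)\,\lambda<8\lambda.\qquad\square
$$

**Lemma 4** *Let $\mathcal G\subseteq A_G$, and let the route of a given destination meet $\mathcal G$ with probability $\pi$. Then*
$$
\sum_ez_e\Pr[T_J(e)\text{ has a label in }\mathcal G]\ge J\pi/4.
$$

**Proof.** Let $p_j(e)$ be the probability that $T_j(e)$ has a label in $\mathcal G$, and put $V_j=\sum_ez_ep_j(e)$. Both are non-decreasing in $j$. Fix $j<J$.

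Suppose that the route first meets $\mathcal G$ at index $l$. Its *segments* are the sequences $(e_i,\dots,e_{\min\{i+b,l\}})$ for $1-b\le i<l$. The weight of a segment is the value of $p_j$ at its last entry. A route that avoids $\mathcal G$ has no segments. Let $q(\sigma)$ be the expected total weight of the segments with prefix $\sigma$. By (5), $q(\sigma)\le z_\sigma$.

Let $P(\sigma)$ be the probability that a branch from $\sigma$, with copies of $T_j$ attached as above at the sequences of depth $b$, has a label in $\mathcal G$. We show by downward induction on the depth $x$ of $\sigma$ that

$$
z_\sigma P(\sigma)\ge\frac{q(\sigma)}{2b-x}. \tag{6}
$$

Let $e$ be the last entry of $\sigma$. If $e\in\mathcal G$, then $P(\sigma)=1$. If $x=b$, then $P(\sigma)\ge p_j(e)/b$, and (5) gives $q(\sigma)\le z_\sigma p_j(e)$. In both cases (6) holds.

Otherwise no segment equals $\sigma$, so $q(\sigma)=\sum_{e'}q(\sigma e')$. By independence, $P(\sigma)\ge1-\exp(-u)\ge u/(1+u)$, where

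$$
u=\sum_{e'}\frac{z_{\sigma e'}P(\sigma e')}{z_\sigma}\ge\frac{q(\sigma)/z_\sigma}{2b-x-1}.
$$

Since $q(\sigma)/z_\sigma\le1$, this proves (6).

Now $p_{j+1}(e)-p_j(e)=(1-p_j(e))P(e)$. Use (6) with $x=0$, together with $(1-\alpha)\beta\ge\beta-\alpha$ for $\alpha,\beta\in[0,1]$. This gives

$$
V_{j+1}-V_j\ge\frac1{2b}\,\mathbb E\sum_{i=1-b}^{l-1}\Big(p_j(e_{\min\{i+b,l\}})-p_j(e_i)\Big)=\frac\pi2\big(1-p_j(*)\big).
$$

Here the sum is empty if the route avoids $\mathcal G$, and otherwise it telescopes to $b(1-p_j(*))$.

If $p_J(*)\le\frac12$, summation over $j$ gives $V_J\ge J\pi/4$. Otherwise $V_J\ge z_*p_J(*)\ge J/2$. $\square$

### 4.3 Rounding

**Proposition 5** *If the asymmetry is at most $\lambda$, then*
$$
\zeta^*\le1160\,g(h,\lambda)H_k\,\zeta(\mathbf{F3}(h)).
$$
*A solution within this bound can be found in expected time polynomial in $(n+1)^h$ and the input length.*

**Proof.** By (5), $\operatorname{dist}(i_0,d)\le Z$ for every destination $d$. A union of shortest paths therefore suffices if $Z=0$, and by (4) also if $\lambda>k^2$. Assume that neither holds. By (4), it is enough to find, at every stage, a move of price at most

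$$
\tau=\frac{580\lambda Z}{JN}.
$$

We may assume that $\operatorname{dist}(x,t)>\tau$ whenever $t$ is active and $x\in D_0$ is not owned by $t$. Otherwise a shortest path provides the move.

*Light and heavy transmissions.* Put $\mu(e)=\operatorname{dist}(D_0,s(e))+c(e)$. Fix a node of $D_0$ attaining this distance and call it the *anchor* of $e$. The anchor of $*$ is $i_0$. Since $\mu(e)\le\lambda a(e)+c(e)$, inequality (3) and the triangle inequality give

$$
\sum_e\mu(e)z_e\le3\lambda Z,\qquad \mu(e)\le\mu(e')+w(e',e). \tag{7}
$$

For a threshold $\theta$, call $e$ *light* if $\mu(e)\le\theta$, and *heavy* otherwise. A pair $(e',e)$ is *rising* if $e'$ is light and $e$ is heavy. By (7), the thresholds at which a pair is rising have measure at most $w(e',e)$. By averaging, we can choose $\theta\in[\tau/4,\tau/2]$ such that

$$
\sum_{(e',e)\text{ rising}}z_{e'e}\le4Z/\tau. \tag{8}
$$

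*Gains along the routes.* For an active $t$, define $\gamma_t(e)=\max\{0,\tau-\operatorname{dist}(R(e),t)\}$ if $e$ is heavy, and $\gamma_t(e)=0$ otherwise.

On the route of $t$, let $e_i$ be the last entry that is heavy or whose anchor is not owned by $t$. It exists because $e_0=*$ qualifies. Put $\ell_t=\sum_{l>i}w(e_{l-1},e_l)$, so that $\operatorname{dist}(R(e_i),t)\le\ell_t$. The entries after $e_i$ have anchors owned by $t$. Different destinations thus charge different pairs, and (5) gives $\sum_t\mathbb E\,\ell_t\le Z$.

If $e_i$ is heavy, then $\gamma_t(e_i)\ge\tau-\ell_t$. If it is light, our assumption applied to its anchor gives $\tau<\theta+\ell_t$. In both cases $\gamma_t(e_i)\ge\tau/2-\ell_t$.

Apply Lemma 4 to the sets $\{e:\gamma_t(e)>x\}$, integrate over $x>0$, and sum over $t$. With $\gamma_t(T)$ denoting the maximum of $\gamma_t$ over the labels of $T$, we obtain

$$
\sum_ez_e\,\mathbb E\sum_{t\in D'}\gamma_t(T_J(e))\ge\frac J4\Big(\frac{N\tau}2-Z\Big)\ge72\lambda Z. \tag{9}
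$$

*Charges.* Define the charge of a tree as the sum of:

- $w(e',e)$ for each arc labelled $(e',e)$;
- an additional $\tau+\theta$ for each rising arc;
- $\mu(e)+\tau$ if the root label $e$ is heavy.

Consider their expectations for $T_J(e)$, summed with weights $z_e$. The first is at most $8\lambda Z$ by Lemma 3. The second is at most $48\lambda Z$ by Lemma 3 and (8). The third is at most $15\lambda Z$ by (7), since $\tau<4\mu(e)$ for heavy $e$.

Let $\Pi(T)$ be $\sum_t\gamma_t(T)$ minus the charge of $T$. By (9),

$$
\sum_ez_e\,\mathbb E\,\Pi(T_J(e))\ge\lambda Z. \tag{10}
$$

*Extracting a move.* Take a tree with $\Pi(T)>0$ and delete its light vertices. Let $C$ be a remaining component, with top label $e$. Starting from the anchor of $e$, all transmissions of $C$ can be made at cost at most
$$
\operatorname{cost}(C)=\mu(e)+\sum_{\text{arcs of }C}w.
$$
If the top vertex has a parent, labelled $e'$, then $(e',e)$ is rising and $\mu(e)\le\theta+w(e',e)$. Hence $\sum_C(\operatorname{cost}(C)+\tau)$ is at most the charge of $T$.

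Assign each $t$ with $\gamma_t(T)>0$ to a component in which this maximum is attained. For some component $C$, the assigned set $Q$ satisfies $\sum_{t\in Q}\gamma_t(T)>\operatorname{cost}(C)+\tau$. Connecting $t$ to $C$ costs at most $\tau-\gamma_t(T)$. The anchor therefore reaches all of $Q$ at cost less than $\tau(|Q|-1)$, and in particular $|Q|\ge2$. Removing the owner of the anchor from $Q$ leaves a move of price less than $\tau$.

*Running time.* Draw $e$ with probability proportional to $z_e$ and generate $T_J(e)$. By Lemma 3, its expected number of arcs is at most $8\lambda\le8k^2$. Since $\Pi\le N\tau$, inequality (10) shows that $\Pi>0$ with probability at least $J/(580\sum_ez_e)$. As $\sum_ez_e\le|\mathcal E|^{h+1}+J$, repeated sampling finds a move within the stated expected time. $\square$

The proof uses the asymmetry only through the weaker condition $\operatorname{dist}(D_0,v)\le\lambda\operatorname{dist}(v,D_0)$ for all $v$.

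## 5 LOWER BOUNDS

### 5.1 Gadgets

A *gadget* is an acyclic directed graph consisting of *switches* and a set $O$ of sinks called *outputs*. Each switch $v$ has a power $p_v\in(0,1]$ and has paths to at most a fraction $p_v$ of the outputs. One switch, the *root*, has power one and no entering arcs. A set of switches *serves* the outputs to which it has an arc. We use two measures.

- The gadget has *efficiency* $\eta$ if every arborescence of switches that starts at the root and serves a fraction $\varphi$ of $O$ has total power at least $\eta\varphi$.
- It has *load* $\kappa$ if every output can be given a random path from the root such that $\sum_vp_v\nu(v)\le\kappa$. Here $\nu(v)$ is the maximum, over the outputs, of the probability that the path contains $v$.

The *basic gadget* consists of a root with an arc to a single output. It has efficiency and load one. We enlarge gadgets by two operations.

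**Covering operation.** Let $\mathcal U$ be a family of subsets of $U$, each of size $|U|/K$. For each $S\in\mathcal U$, take a copy of the gadget with powers divided by $K$, and replace each arc to an output $o$ by arcs to $S\times\{o\}$. Add a new root with arcs to the roots of the copies. The new output set is $U\times O$.

Call $\mathcal U$ *diffuse* if, for every $j$, any $j$ of its members cover at most a fraction $1-\exp(-j/K)+\delta$ of $U$, where $\delta=1/(8\lambda)$.

**Lemma 6** *If $\mathcal U$ is diffuse and $\eta'=(\sqrt\eta+\frac12)^2\le4\lambda$, the covering operation turns efficiency $\eta$ into $\eta'$. If all elements of $U$ lie in the same number of sets, it turns load $\kappa$ into $\kappa+1$.*

**Proof.** Let an arborescence serve a fraction $\varphi_S$ of $O$ in copy $S$, and put $u=\sum_S\varphi_S/K$. We may assume $u>0$. Its power is at least $1+\eta u$.

On average, an element of $O$ is served in $Ku$ copies. By concavity, the served fraction of $U\times O$ is at most $1-\exp(-u)+\delta\le2u/(2+u)+\delta$. The first claim follows from $\eta'\delta\le\frac12$ and

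$$
\Big(\frac12+\eta u\Big)\frac{2+u}{2u}=\eta+\frac14+\frac1{2u}+\frac{\eta u}2\ge\eta'.
$$

If each element lies in $s$ sets, then $|\mathcal U|=sK$. Route the output $(x,o)$ through a uniformly chosen set containing $x$. Each copy contributes at most $\kappa/(sK)$ to the load, and the root contributes one. $\square$

Families satisfying both conditions exist. Let $U$ consist of the $s$-subsets of $\{1,\dots,sK\}$, and take the $sK$ sets $\{x\in U:i\in x\}$. Any $j$ of them miss a fraction $\prod_{i=0}^{j-1}(1-s/(sK-i))$ of $U$. If first $K$ and then $s$ is chosen large, this is at least $\exp(-j/K)-\delta$ for all $j\le K\ln(1/\delta)$. For larger $j$ the requirement is void.

**Merging operation.** Let $r\ge2$ and $l\ge0$ be integers, and put $m=\lceil r^2\eta\rceil$. Create a new root with arcs to *hubs* of power one, one for each $(r-1)$-subset $A$ of $[m]=\{1,\dots,m\}$.

For each $r$-subset $B$ of $[m]$, create a path of $l$ switches of power $r/m$, followed by a copy of the gadget with powers multiplied by $r/m$. The first switch of this structure receives an arc from every hub $A\subset B$. In the copy, replace each output $o$ by $B\times\{o\}$. The new output set is $[m]\times O$.

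**Lemma 7** *The merging operation turns efficiency $\eta$ into $r\eta$, and load $\kappa$ into $\kappa+l+3$.*

**Proof.** Let an arborescence contain $j$ hubs and serve a fraction $\varphi_B$ of $O$ in copy $B$. Every copy that it enters has at most one element of $B$ outside these hubs. The served fraction is thus at most $(jr+\sum_B\varphi_B)/m$. The power is at least $j+(r\eta/m)\sum_B\varphi_B$, which proves the first claim because $m\ge r^2\eta$.

Route $(x,o)$ through a uniformly chosen hub $A\not\ni x$ and the copy $A\cup\{x\}$. Every hub and every copy is used with probability at most $q=1/\binom{m-1}{r-1}$. The load is at most

$$
1+q\binom m{r-1}+q\binom mr\frac rm(l+\kappa)=1+\frac m{m-r+1}+l+\kappa\le\kappa+l+3.\qquad\square
$$

### 5.2 From Gadgets to Networks

Take a gadget and a family $\mathcal W$ covering a set $W$. Let $\operatorname{cov}(\mathcal W)$ be the least size of a subcover.

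The network has a source $i_0$ and destinations $W\times O$. For each $S\in\mathcal W$, it contains a copy of the gadget in which each output $o$ is replaced by $S\times\{o\}$. The *targets* of a switch are its out-neighbours and $i_0$. For each switch $v$ and each target $x$ of $v$, add a node $[v,x]$, called a *port* of $v$. The costs are:

- $p_v$ from $v$ to $[v,x]$, and $\lambda p_v$ in the opposite direction;
- zero in both directions between $[v,x]$ and $x$, and between $i_0$ and the root of each copy;
- $2\lambda|\mathcal W|$ for all other arcs.

The asymmetry is at most $\lambda$.

**Lemma 8** *If the gadget has efficiency at least $\lambda$, then $\zeta^*\ge\lambda\operatorname{cov}(\mathcal W)$.*

**Proof.** Take an optimal multicast arborescence. We may assume that it has no arc of the third kind. Let $F$ be the set of switches that have one of their own ports as a child. Each $v\in F$ pays at least $p_v$. The parent of a destination $d$ is a port $[v,d]$, whose parent is $v$. So every destination is a target of a member of $F$.

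Consider $v\in F$ that is not the root of a copy. Its parent is either a port $[u,v]$ with $u\in F$, or a port of $v$, which then pays $\lambda p_v$. Joining $u$ to $v$ in the first case splits $F$ into arborescences, each within one copy.

Suppose that one of them serves a fraction $\varphi$ of $O$. If it starts at the root of its copy, its power is at least $\lambda\varphi$. Otherwise it starts at a switch $v$ whose port pays $\lambda p_v\ge\lambda\varphi$.

For every $o\in O$, the sets whose copies serve $o$ cover $W$. Hence the fractions $\varphi$ sum to at least $\operatorname{cov}(\mathcal W)$. $\square$

### 5.3 Strengths of the Models

**Proposition 9** *For every $\lambda\ge1$ there is $k_0(\lambda)$ such that, for all $k\ge k_0(\lambda)$ and $h\ge1$,*
$$
\Gamma(\mathbf{F2},\lambda,k)=\Omega(\lambda\ln k),\qquad\Gamma(\mathbf{F3}(h),\lambda,k)=\Omega(g(h,\lambda)\ln k),
$$
*with absolute constants.*

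**Proof.** We use the standard family on $W=\mathbb F_2^q\setminus\{0\}$, consisting of the sets $\{x:x\cdot y=1\}$ for $y\ne0$. Fewer than $q$ linear forms have a common non-zero root, so $\operatorname{cov}(\mathcal W)\ge q$. Each element lies in $2^{q-1}$ of the $2^q-1$ sets.

Take a gadget of efficiency at least $\lambda$ and load $\kappa$, and put $q=\lfloor\log_2(k/|O|)\rfloor$. Then $q=\Omega(\ln k)$ for $k\ge4|O|^2$. Bring the number of destinations up to $k$ by adding nodes joined to $i_0$ at cost zero, all their other arcs being of the third kind. The proof of Lemma 8 is unaffected, so $\zeta^*\ge\lambda q$.

Route each destination $(x,o)$ through a uniformly chosen set containing $x$, and then along the random path of $o$. A switch $v$ is used with probability at most $\xi_v=2^{1-q}\nu(v)$, and $\sum_vp_v\xi_v\le2\kappa$, where the sum runs over all copies. Let $e_v$ be the last transmission of cost $p_v$ in the order of $v$. The added destinations are served by a transmission of cost zero from $i_0$.

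*The model* **F2**. Set $y_{e_v}=\xi_v$, and set $y_e=1$ on all transmissions of cost zero. The random paths show that (1) holds, so $\zeta(\mathbf{F2})\le2\kappa$. One merging operation on the basic gadget, with $r=\lceil\lambda\rceil+1$ and $l=0$, gives efficiency at least $\lambda$ and load $4$. The gap is at least $\lambda q/8$.

*The model* $\mathbf{F3}(h)$. Let $b=\min\{h,\lfloor\sqrt\lambda\rfloor\}$. Apply $2b$ covering operations to the basic gadget, using the family described after Lemma 6. This gives efficiency $(1+b)^2\le4\lambda$ and load $1+2b$.

If $b=\lfloor\sqrt\lambda\rfloor$, the efficiency already exceeds $\lambda$. Otherwise $b=h$, and we continue with $\lceil\log_2(\lambda/h^2)\rceil$ merging operations with $r=2$ and $l=h$. In both cases the efficiency is at least $\lambda$, and $\kappa=O(\lambda/g(h,\lambda))$. For a given $\lambda$, only finitely many gadgets arise, so $k_0$ depends only on $\lambda$.

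The transmissions $e_v$ along the random paths define flows $f^d$ in $G_h$. Put $z_\omega=\max_df^d_\omega$. If a used arc $\omega$ ends in $e_v$, then $w_\omega=p_v$ and $z_\omega\le\xi_v$. Also $a_\omega\le p_v$, because $i_0$ is a target of $v$. Thus (3) holds.

In the gadget, every switch has in-degree at most two. Along any path, the switches of in-degree two are more than $h$ arcs apart. Hence at most two used arcs $\omega$ end in any given $e_v$. It follows that $\zeta(\mathbf{F3}(h))\le4\kappa$, and the gap is at least $\lambda q/(4\kappa)$. $\square$

Propositions 1, 2, 5 and 9, together with [1, Corollary 7], give our main result.

**Corollary 10** *On every instance and for every $h\ge1$,*
$$
\zeta(\mathbf{F2})=\zeta(\mathbf S)=\zeta(\mathbf{C2})\le\zeta(\mathbf{F3}(h))\le\zeta^*.
$$
*For all $\lambda\ge1$, $h\ge1$ and $k\ge k_0(\lambda)$, with absolute constants,*
$$
\Gamma(\mathbf{F2},\lambda,k)=\Theta(\lambda\ln k),\qquad\Gamma(\mathbf{F3}(h),\lambda,k)=\Theta(g(h,\lambda)\ln k).
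$$

### 5.4 Limits for Other Models

We use two known polynomial-time reductions from 3SAT.

**(a)** Ezra et al. [7, Proposition 3.2], extending Feige [8], prove the following for fixed $L>1$ and $0<\delta<\exp(-1)$. A formula can be mapped to an integer $K$ and a family $\mathcal U$ of subsets of a set $U$, each of size $|U|/K$. If the formula is satisfiable, $K$ sets cover $U$. Otherwise any $j\le LK$ sets cover at most a fraction $1-\exp(-j/K)+\delta$. With $\delta=1/(8\lambda)$ and $L=\ln(1/\delta)$, the family is then diffuse.

**(b)** Dinur and Steurer [6, Corollary 1.5], using the reduction of Moshkovitz [18], map a formula to a family $\mathcal W$ covering a set $W$ and an integer $M$. If the formula is satisfiable, $\operatorname{cov}(\mathcal W)\le M$. Otherwise $\operatorname{cov}(\mathcal W)>\frac12M\ln|W|$. The size of $W$ can be made to exceed any fixed polynomial in the length of the formula. Indeed, $W$ has a separate block for each vertex on one side of a projection game, and replacing the game by disjoint copies of itself preserves its value.

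**Proposition 11** *For every fixed rational $\lambda\ge1$, it is $\mathcal{NP}$-hard to approximate $\zeta^*$ within a factor of $\frac1{12}\sqrt\lambda\ln k$ on instances of asymmetry at most $\lambda$.*

**Proof.** Let $b=\lfloor\sqrt\lambda\rfloor$. Apply (a) and (b) to the same formula, ensuring that $|W|\ge|U|^{2b}$. Perform $2b$ covering operations with $\mathcal U$ on the basic gadget, and build the network for $\mathcal W$. Its size is polynomial, and $k=|W||U|^{2b}\le|W|^2$.

If the formula is satisfiable, use a cover by $K$ sets in each operation. This serves all outputs with power $1+2b\le3\sqrt\lambda$. Using $M$ copies gives $\zeta^*\le3\sqrt\lambda M$.

Otherwise the gadget has efficiency $(1+b)^2>\lambda$ by Lemma 6. Lemma 8 then gives $\zeta^*>\frac14\lambda M\ln k$. $\square$

## 6 CONCLUSIONS

For asymmetry at most $\lambda$ and sufficiently many destinations, the common bound of **F2**, **S** and **C2** falls short of the optimum by a worst-case factor of order $\lambda\ln k$. One step of memory, combined with a single valid inequality, improves this by a factor of order $1+\ln\lambda$. A memory of $\lceil\sqrt\lambda\rceil$ steps brings the gap down to order $\sqrt\lambda\ln k$. For fixed $\lambda$, that model has polynomial size, and its gap is best possible up to an absolute constant unless $\mathcal P=\mathcal{NP}$.

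We have not optimized the constants or tested the models numerically. Their size suggests that column generation would be needed in practice. It also remains open whether some model whose size is a fixed polynomial, independent of $\lambda$, has gap $O(\lambda^{1-\varepsilon}\ln k)$ for some $\varepsilon>0$.
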